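# A Short Proof of Convergence Rates for Reinforced Risk Prediction With Densely Measured Biomarkers

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Reinforced risk prediction decides at each follow-up time whether to classify a patient or to keep monitoring. Pan, Laber, Smith, and Zhao (2023) established convergence rates for its estimators and consistency of its decision rule. We derive these conclusions from a single regression lemma that covers both the logistic fits and the backward least squares fits. As in their analysis, the biomarker is densely measured, outcomes are complete, the number of baseline covariates is fixed, and the working models are correct. We assume fourth moments, noninformative measurement, nondegenerate information, and explicit conditions on smoothing, eigenvalue gaps and truncation. With $n$ subjects and $L_n$ principal components, we recover the coefficient rate $(L_n/n)^{1/2}$ and sharpen the prediction rate from $L_nn^{-1/2}$ to $(L_n/n)^{1/2}$. The estimated rule selects an optimal action with probability tending to one, so it converges to the optimal rule when that action is unique. The original regularity conditions appear in a supplement that was unavailable to us, and we verify ours under assumptions customary in functional regression.

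**KEYWORDS:** Classification with reject option; Dynamic programming; Functional logistic regression; Functional principal component analysis

## 1. Introduction

Following a patient for longer improves a prognosis, but it also costs money and delays care. Pan et al. (2023) studied this tradeoff for the long-term control of glycated hemoglobin in patients with diabetes. At each decision time, their procedure estimates risk by logistic regression on functional principal component (FPC) scores. It then estimates the cost of waiting by a backward sequence of linear regressions.

Their main result, stated as their Theorems 2 and 3, has three conclusions. The standardized coefficients of all these regressions converge at rate $(L_n/n)^{1/2}$. The fitted risks and waiting costs converge at rate $L_nn^{-1/2}$. The estimated rule is consistent. The authors describe three tasks in the proof: extending Kong et al. (2016) to generalized linear models, handling responses that are themselves fitted values, and conditioning on the estimated rules at later stages.

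Our goal is a short, self-contained proof. It rests on three observations.

1. Given the histories up to the current stage, the estimated scores form a fixed design. One covariance bound controls that design, without any entrywise comparison with the true scores.
2. The link function is Lipschitz, so smoothing, truncation and eigenfunction errors matter only through their mean square. The same holds for errors in the response, however they depend on the sample. One lemma therefore covers every regression in the procedure.
3. The estimated cost-to-go is a minimum of fitted values. A minimum is Lipschitz, so the stopping indicators never enter the rate calculation.

The argument needs no eigenfunction expansions of the kind developed by Hall and Hosseini-Nasab (2006), no uniform moment conditions on standardized scores, and no empirical process theory. The only perturbation result we quote is the Hoffman–Wielandt inequality.

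The individual devices are known, and our contribution is their combination. Conditioning on the design and comparing empirical with population norms are standard in principal component regression (Wahl 2018; Hucker and Wahl 2022). The closest likelihood analysis is that of Dou, Pollard, and Zhou (2012), for exponential families with Gaussian functional predictors. Localizing an estimator by the sign of its score on a sphere appears in Portnoy (1984), and our curvature bound is the one exploited by Bach (2010). The eigenvector step is the residual argument of Davis and Kahan (1970). Error propagation in regression-based optimal stopping was studied by Tsitsiklis and Van Roy (2001), and identity (2) is a version of one in Murphy (2005). More recently, Qiu, Zheng, and Zhao (2026) studied sequential classification with neural estimators, and Yan and Yao (2026) obtained minimax rates for FPC linear regression with pooled data. Both concern different estimators, and we know of no second proof of the result of Pan et al.

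Two qualifications apply. First, Pan et al. place their conditions (A1)–(A12) and their proofs in a supplement that we could not consult. We state our own conditions in full and derive them from customary ones, but we have not checked them against that list. Our comparison of proofs likewise relies on the description in their article. Second, convergence to one particular optimal rule can fail when optimal actions are tied (Remark 2), so our statement treats ties explicitly.

Sections 2 and 3 describe the optimal rule and its estimator. Section 4 states the results, and Section 5 discusses their scope. Appendices A and B contain the proof, and Appendix C gives sufficient conditions for the assumptions.

## 2. Method: Sequential Classification With Costs

### 2.1. Notation and Overview

A subject has baseline covariates $Z\in\mathbb R^p$, a latent trajectory $X\in L^2[0,T]$ with mean $\mu$, and an outcome $Y\in\{0,1\}$. Decisions are made at times $0<t_1<\dots<t_K=T$. The history at stage $k$ is $\mathcal S_k=\{Z,X(t):t\le t_k\}$. The available actions are $0$, $1$ and, when $k<K$, "no decision," abbreviated $\mathrm{nd}$.

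A rule $d=(d_1,\dots,d_K)$ maps histories to actions, and $k^*$ is the first stage at which it classifies. Given costs $c_k\ge0$ and a multiplier $\lambda\ge0$, its loss is
$$
\mathcal L_\lambda(d)=P\{Y\ne d_{k^*}(\mathcal S_{k^*})\}+\lambda E\sum_{k\le k^*}c_k .
$$
Throughout, $p$, $K$ and $\lambda$ are fixed. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for Hilbert space norms. Positive constants $c$ and $C$ do not depend on $n$ and may change between occurrences.

### 2.2. The Optimal Rule

Let $\rho_k=P(Y=1\mid\mathcal S_k)$. Working backward from $k=K$, define the costs of the available actions and the cost-to-go by
$$
q_k(0)=\rho_k,\qquad q_k(1)=1-\rho_k,\qquad q_k(\mathrm{nd})=\delta_k=E(J_{k+1}\mid\mathcal S_k),
$$
$$
J_k=\lambda c_k+\min_a q_k(a). \tag{1}
$$
Let $d_k^*$ be the first minimizer of $q_k$ in the order $0,1,\mathrm{nd}$. This is the rule of Pan et al. Write $G_k(a)=q_k(a)-\min_{a'}q_k(a')$.

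For any rule $d$, we have $J_k+G_k(d_k)=\lambda c_k+q_k(d_k)$. Sum over $k\le k^*$ and take expectations. The events $\{k^*=k\}$ and $\{k^*>k\}$ are determined by $\mathcal S_k$, so the right side becomes $\mathcal L_\lambda(d)+E\sum_{k<k^*}J_{k+1}$. Cancelling the common terms gives the following form of their Theorem 1.

**Theorem 1.** *Every rule $d$ satisfies*
$$
\mathcal L_\lambda(d)=EJ_1+E\sum_{k\le k^*}G_k(d_k). \tag{2}
$$
*In particular, $d^*$ minimizes $\mathcal L_\lambda$.*

## 3. Estimation of the Optimal Rule

### 3.1. Data and Working Models

Subjects $1,\dots,n$ form the training sample, and subject $n+1$ is new. The triples $(X_i,Z_i,Y_i)$ are independent copies of $(X,Z,Y)$. Let $N_i$ collect the visit times and measurement errors of subject $i$. We assume that measurement is noninformative: the $N_i$ are independent of one another and of all the triples. Their laws may depend on $i$ and $n$, which allows deterministic visit times.

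Fix a stage $k$, suppressed from the notation when convenient. Smoothing subject $i$'s measurements up to $t_k$ gives a curve $\hat X_i\in L^2[0,t_k]$ that is a function of $(\mathcal S_{i,k},N_i)$. Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and covariance operator, with divisor $n$, of $\hat X_1,\dots,\hat X_n$. Let $\Sigma$ be the covariance operator of $X$ on $[0,t_k]$.

Denote the eigenpairs of $\Sigma$ and $\hat\Sigma$ by $(\nu_l,\phi_l)$ and $(\hat\nu_l,\hat\phi_l)$. Eigenvalues are in nonincreasing order, and signs are chosen so that $\langle\hat\phi_l,\phi_l\rangle\ge0$. The true and estimated scores are $\xi_l=\langle X-\mu,\phi_l\rangle$ and $\hat\xi_l=\langle\hat X-\hat\mu,\hat\phi_l\rangle$.

We assume that the working models of Pan et al. hold, with slopes in $L^2[0,t_k]$:
$$
\operatorname{logit}\rho_k=\beta_0^{(k)}+\langle\beta^{(k)},X-\mu\rangle+Z^\top\gamma^{(k)},\qquad k\le K, \tag{3}
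$$
$$
\delta_k=\alpha_0^{(k)}+\langle\alpha^{(k)},X-\mu\rangle+Z^\top\omega^{(k)},\qquad k<K. \tag{4}
$$

### 3.2. The Estimators

For a truncation level $L=L_n\ge1$, define the regressors and the true standardized coefficients by
$$
\hat W=\big(1,(\nu_l^{-1/2}\hat\xi_l)_{l\le L},Z\big),
$$
$$
\theta_*^{(k)}=\big(\beta_0,(\nu_l^{1/2}\langle\beta,\phi_l\rangle)_{l\le L},\gamma\big),\qquad
\iota_*^{(k)}=\big(\alpha_0,(\nu_l^{1/2}\langle\alpha,\phi_l\rangle)_{l\le L},\omega\big).
$$
The factors $\nu_l^{-1/2}$ do not affect fitted values. They put the coefficients on the scale used by Pan et al.

Logistic regression of $Y$ on $\hat W$ gives coefficients $\check\theta^{(k)}$ and fitted probabilities $\hat\rho_k$. For $k=K-1,\dots,1$, least squares regression of $\hat J_{k+1}$ on the stage-$k$ regressors gives coefficients $\check\iota^{(k)}$ and fitted values $\hat\delta_k$. Here $\hat q_k$ is $q_k$ with $(\hat\rho_k,\hat\delta_k)$ in place of $(\rho_k,\delta_k)$, the action $\hat d_k$ is its first minimizer, and
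$$
\hat J_k=\lambda c_k+\hat q_k(\hat d_k)=\lambda c_k+\min_a\hat q_k(a). \tag{5}
$$
The middle expression is the definition of Pan et al., who write it with stopping indicators. If a regression has no unique solution, set its coefficients to zero.

## 4. Theoretical Results

Let $g_l=\min(\nu_{l-1}-\nu_l,\ \nu_l-\nu_{l+1})$, with $\nu_0=\infty$. For $h=(h_0,f,z)$ in $\mathcal H=\mathbb R\times L^2[0,t_k]\times\mathbb R^p$, put
$$
\|h\|_\Sigma^2=h_0^2+\langle f,\Sigma f\rangle+|z|^2 .
$$
Let $V=(1,X-\mu,Z)\in\mathcal H$. We impose the following conditions at each stage.

**(C1)** $E\|V\|^4<\infty$ and $\max_{i\le n+1}E\|\hat X_i-X_i\|^2=O(n^{-1})$.

**(C2)** $g_l>0$ for $l\le L$, and $L=o(\nu_Ln^{1/2})$.

**(C3)** For each slope $f$ in (3) and (4), the coefficients $f_l=\langle f,\phi_l\rangle$ satisfy
$$
\sum_{l\le L}\nu_lf_l^2/g_l^2=O(L),\qquad \sum_{l>L}\nu_lf_l^2=O(L/n).
$$

**(C4)** $E\{\rho_k(1-\rho_k)\langle h,V\rangle^2\}\ge c\|h\|_\Sigma^2$ for all $h\in\mathcal H$.

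Condition (C1) expresses dense sampling, (C2) and (C3) govern truncation, and (C4) says that the standardized Fisher information is nondegenerate. Appendix C gives familiar sufficient conditions for each.

Write $\varepsilon_n=(L/n)^{1/2}$. Let $\mathbb P_n$ denote the training average, and let $\mathbb P_{\rm new}$ denote expectation over the new subject with the training sample held fixed. For a quantity $A$ defined for every subject, set
$$
\|A\|_*^2=\mathbb P_nA^2+\mathbb P_{\rm new}A^2 .
$$
By the conditional Markov inequality, $\|A\|_*=O_p(\varepsilon_n)$ implies $A_{n+1}=O_p(\varepsilon_n)$.

**Theorem 2.** *In the setting of Section 3, assume model (3), conditions (C1), (C2) and (C4), and condition (C3) for $\beta^{(k)}$. Then, for each $k\le K$,*
$$
|\check\theta^{(k)}-\theta_*^{(k)}|=O_p(\varepsilon_n),\qquad \|\hat\rho_k-\rho_k\|_*=O_p(\varepsilon_n).
$$

**Theorem 3.** *In the setting of Section 3, assume models (3) and (4) and conditions (C1)–(C4).*

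*(a) For each $k<K$,*
$$
|\check\iota^{(k)}-\iota_*^{(k)}|=O_p(\varepsilon_n),\qquad \|\hat\delta_k-\delta_k\|_*=O_p(\varepsilon_n).
$$

*(b) For the new subject, $P(\hat d_k\text{ minimizes }q_k\text{ for every }k)\to1$. Hence, if each $q_k$ almost surely has a unique minimizer, then $P(\hat d_k=d_k^*\text{ for every }k)\to1$.*

*(c) With the loss of $\hat d$ evaluated under $\mathbb P_{\rm new}$, we have $0\le\mathcal L_\lambda(\hat d)-\mathcal L_\lambda(d^*)=O_p(\varepsilon_n)$.*

*Remark 1.* The coefficient rates are those of Pan et al. The rates for $\hat\rho_k$ and $\hat\delta_k$ improve on theirs by a factor $L^{1/2}$. Part (c) is an additional conclusion, and it needs no restriction on ties.

*Remark 2.* The uniqueness assumption in the last sentence of (b) cannot simply be dropped. Let $Y$ be an independent fair coin. Let $X$, $Z$ and the measurement errors be independent and Gaussian, with a common visit grid and a linear smoother, chosen so that (C1), (C2) and (C4) hold. Both models then hold with zero slopes, and $d_K^*=0$.

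Given the training sample, the new subject's fitted log odds are Gaussian. They have an atom at zero only if they vanish on the whole support of the data. When the fit exists, the likelihood equation for the intercept then forces $\sum_iY_i=n/2$, an event whose probability tends to zero. Replacing every $Y_i$ by $1-Y_i$ reverses the sign of the log odds and preserves the law of the data. Thus $P(\hat d_K=1)\to1/2$.

## 5. Discussion

The same subjects are reused at every stage, so the responses $\hat J_{k+1}$ depend on one another in a complicated way. The proof never has to describe this dependence. It splits each response into the true $J_{k+1}$, whose residual is conditionally centered, and an error that is handled by the Cauchy–Schwarz inequality.

Like the original theorems, our results do not cover sparse designs, missing outcomes, a growing number of covariates, or a cross-validated $\lambda$. They also inherit the requirement that both working models be correct. This is a real restriction for model (4), because $\delta_k$ is bounded.

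## Appendix A. One Regression Lemma

Fix a stage and write $\hat V=(1,\hat X-\hat\mu,Z)$. Let $\Delta=\|\hat\Sigma-\Sigma\|_{\rm HS}$, the Hilbert–Schmidt norm. The inequality of Hoffman and Wielandt (1953) states that the Euclidean distance between the ordered eigenvalues of two symmetric matrices is at most their Hilbert–Schmidt distance. Applying it to finite-rank spectral truncations and passing to the limit gives
$$
\sum_l(\hat\nu_l-\nu_l)^2\le\Delta^2. \tag{6}
$$
Lemmas 1 and 2 prepare for the regression result, Lemma 3.

**Lemma 1 (the design).** *Under (C1), (C2) and (C4), $\varepsilon_n\max_{i\le n}|\hat W_i|=o_p(1)$. Moreover, with probability tending to one, all $u\in\mathbb R^{1+L+p}$ satisfy*
$$
\|u^\top\hat W\|_*\le C|u|,\qquad \mathbb P_n\{\rho_k(1-\rho_k)(u^\top\hat W)^2\}\ge c|u|^2 .
$$

*Proof.* Let $\mathbb Q$ be $\mathbb P_n$ or $\mathbb P_{\rm new}$, and let $w$ be $1$ or $\rho_k(1-\rho_k)$. Since $\|\hat\mu-\mu\|\le\mathbb P_n\|\hat X-X\|+\|\mathbb P_nX-\mu\|$, condition (C1) gives
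$$
\mathbb Q\|\hat V-V\|^2=O_p(n^{-1}). \tag{7}
$$
We also have
$$
\|\hat V\otimes\hat V-V\otimes V\|_{\rm HS}\le\|\hat V-V\|\,(2\|V\|+\|\hat V-V\|),
$$
$$
E\|(\mathbb P_n-E)(wV\otimes V)\|_{\rm HS}^2\le E\|V\|^4/n .
$$
By Cauchy–Schwarz, therefore, $\|\mathbb Q(w\hat V\otimes\hat V)-E(wV\otimes V)\|_{\rm HS}=O_p(n^{-1/2})$. The functional block, with $w=1$ and $\mathbb Q=\mathbb P_n$, gives $\Delta=O_p(n^{-1/2})$. Since $n^{-1/2}=o(\nu_L)$,
$$
\mathbb Q(w\langle h,\hat V\rangle^2)=E(w\langle h,V\rangle^2)+o_p(\nu_L)\|h\|^2\quad\text{uniformly in }h\in\mathcal H. \tag{8}
$$
The expectation on the right treats $h$ as a constant. It lies between $c\|h\|_\Sigma^2$ and $C\|h\|_\Sigma^2$, by (C4) and Cauchy–Schwarz.

Given $u=(u_0,(u_l)_{l\le L},u_Z)$, take $h=(u_0,f,u_Z)$ with $f=\sum_{l\le L}u_l\nu_l^{-1/2}\hat\phi_l$. Then
$$
\langle h,\hat V\rangle=u^\top\hat W,\qquad \nu_L\|h\|^2\le C|u|^2,\qquad \langle f,\hat\Sigma f\rangle=\sum_{l=1}^L u_l^2\hat\nu_l/\nu_l .
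$$
Because $|\hat\nu_l-\nu_l|\le\Delta=o_p(\nu_L)$ and $|\langle f,(\hat\Sigma-\Sigma)f\rangle|\le\Delta\|h\|^2$, we obtain $\|h\|_\Sigma^2=\{1+o_p(1)\}|u|^2$ uniformly in $u$. Both inequalities now follow from (8).

The same choice of $h$ shows that $|\hat W_i|\le C\nu_L^{-1/2}\|\hat V_i\|$. Finally,
$$
\max_{i\le n}\|\hat V_i\|\le(n\mathbb P_n\|V\|^4)^{1/4}+(n\mathbb P_n\|\hat V-V\|^2)^{1/2}=O_p(n^{1/4}),
$$
and $\varepsilon_n\nu_L^{-1/2}n^{1/4}\to0$ by (C2). ∎

From now on, consider either model (3) or model (4). Let $\eta$ be its right side, $f$ its slope, and $\theta_*$ its true standardized coefficient vector. Let $\psi$ be the logistic function for (3) and the identity for (4). Assume (C1)–(C4), with (C3) required only for this $f$.

**Lemma 2 (approximation).** *The error $A=\theta_*^\top\hat W-\eta$ satisfies $\|A\|_*=O_p(\varepsilon_n)$.*

*Proof.* With $v_l=\hat\phi_l-\phi_l$,
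$$
A=\sum_{l\le L}f_l\langle v_l,\hat X-\hat\mu\rangle+\Big\langle\sum_{l\le L}f_l\phi_l,\ (\hat X-\hat\mu)-(X-\mu)\Big\rangle-\sum_{l>L}f_l\xi_l .
$$
The second term has norm $O_p(n^{-1/2})$ by (7). The third has expected squared norm $2\sum_{l>L}\nu_lf_l^2=O(\varepsilon_n^2)$.

For the first term, let $D_l=\|(\Sigma-\nu_l)v_l\|$. We have
$$
(\Sigma-\nu_l)v_l=(\Sigma-\nu_l)\hat\phi_l=(\Sigma-\hat\Sigma)\hat\phi_l+(\hat\nu_l-\nu_l)\hat\phi_l ,
$$
so (6) gives $\sum_{l\le L}D_l^2\le4\Delta^2$. Apart from $\nu_l$ itself, the spectrum of $\Sigma$ is at distance at least $g_l$ from $\nu_l$. As $\langle\hat\phi_l,\phi_l\rangle\in[0,1]$,
$$
D_l^2\ge g_l^2(1-\langle\hat\phi_l,\phi_l\rangle^2)\ge g_l^2\|v_l\|^2/2 .
$$
Apply (8) with $h=(0,v_l,0)$ and use $g_l\le\nu_l$. With probability tending to one, simultaneously for $l\le L$,
$$
\mathbb Q\langle v_l,\hat X-\hat\mu\rangle^2\le\langle v_l,\Sigma v_l\rangle+\nu_l\|v_l\|^2\le D_l\|v_l\|+2\nu_l\|v_l\|^2\le6\nu_lD_l^2/g_l^2 .
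$$
By the triangle and Cauchy–Schwarz inequalities, the first term has norm at most $C\Delta(\sum_{l\le L}\nu_lf_l^2/g_l^2)^{1/2}=O_p(\varepsilon_n)$. ∎

Let $\mathcal F_k=\sigma(\mathcal S_{i,k},N_i:i\le n)$. The training regressors $\hat W_1,\dots,\hat W_n$ are $\mathcal F_k$-measurable. With $\Psi'=\psi$, both kinds of regression maximize
$$
\ell(\theta)=\mathbb P_n\{R\,\theta^\top\hat W-\Psi(\theta^\top\hat W)\}
$$
for the appropriate response $R$.

**Lemma 3 (regression with a perturbed response).** *Suppose that $R_i=\psi(\eta_i)+e_i+r_i$. Assume that, given $\mathcal F_k$, the $e_i$ are independent and centered with $|e_i|\le1$. The $r_i$ may be any random variables with $\mathbb P_nr^2=O_p(\varepsilon_n^2)$. Then $\ell$ has a unique maximizer $\hat\theta$ with probability tending to one, and*
$$
|\hat\theta-\theta_*|=O_p(\varepsilon_n),\qquad \|\psi(\hat\theta^\top\hat W)-\psi(\eta)\|_*=O_p(\varepsilon_n).
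$$

*Proof.* Both links satisfy $0<\psi'\le1$ and $|(\log\psi')'|\le1$. In both models, $\psi'(\eta)\ge\rho_k(1-\rho_k)$. Since $\exp(-1)>1/3$,
$$
s\{\psi(\eta+s)-\psi(\eta)\}\ge\rho_k(1-\rho_k)s^2/3\qquad\text{for }|s|\le1 .
$$
Work on the event in Lemma 1, where $\ell$ is strictly concave. Put $s_i=u^\top\hat W_i$. Whenever $\max_{i\le n}|s_i|\le1$,
$$
\begin{aligned}
u^\top\nabla\ell(\theta_*+u)
&=u^\top\mathbb P_n(e\hat W)+\mathbb P_n\big[s\{r+\psi(\eta+s)-\psi(\eta+s+A)\}\big]\\
&\qquad-\mathbb P_n\big[s\{\psi(\eta+s)-\psi(\eta)\}\big]\\
&\le B_n|u|-c|u|^2/3,
\end{aligned} \tag{9}
$$
where $B_n=|\mathbb P_n(e\hat W)|+C(\mathbb P_nr^2)^{1/2}+C\|A\|_*$.

Lemma 1, applied to the coordinate vectors, gives
$$
E\{|\mathbb P_n(e\hat W)|^2\mid\mathcal F_k\}\le\mathbb P_n|\hat W|^2/n=O_p(L/n).
$$
Together with Lemma 2, this shows that $B_n=O_p(\varepsilon_n)$.

Consider the sphere $|u|=3B_n/c+\varepsilon_n$. Its radius is $O_p(\varepsilon_n)$, so by Lemma 1, with probability tending to one, $\max_i|s_i|\le1$ everywhere on it. By (9), the outward derivative of $\ell(\theta_*+u)$ is then negative on the whole sphere. The maximum over the closed ball is therefore interior, and strict concavity makes it the unique global maximum. This proves the first rate. The second follows from
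$$
\|\psi(\hat\theta^\top\hat W)-\psi(\eta)\|_*\le C|\hat\theta-\theta_*|+\|A\|_* . \qquad ∎
$$

## Appendix B. Proofs of Theorems 2 and 3

By the sampling assumptions, the training triples are independent given $\mathcal F_k$, and the conditional law of the $i$th is its law given $\mathcal S_{i,k}$.

*Proof of Theorem 2.* Apply Lemma 3 to model (3) with $R=Y$, $e=Y-\rho_k$ and $r=0$. ∎

*Proof of Theorem 3.* Let $M_k=\max_a|\hat q_k(a)-q_k(a)|$. By (1) and (5),
$$
|\hat J_k-J_k|\le M_k,\qquad G_k(\hat d_k)\le2M_k . \tag{10}
$$

(a) We show by backward induction that $\|M_k\|_*=O_p(\varepsilon_n)$. For $k=K$, this is Theorem 2. Suppose it holds at stage $k+1$. Apply Lemma 3 to model (4) at stage $k$ with
$$
R=\hat J_{k+1},\qquad e=J_{k+1}-\delta_k,\qquad r=\hat J_{k+1}-J_{k+1}.
$$
The $e_i$ are conditionally independent and centered. They satisfy $|e_i|\le1/2$, because $J_{k+1}-\lambda c_{k+1}\in[0,1/2]$. The condition on $r$ follows from (10) and the induction hypothesis. Lemma 3 gives both rates in (a). Since $M_k\le|\hat\rho_k-\rho_k|+|\hat\delta_k-\delta_k|$, the induction continues.

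(b) For the new subject, let $\Gamma_k$ be the smallest positive value of $G_k(\cdot)$, or $\infty$ if there is none. Then $\Gamma_k>0$, and its law does not depend on $n$. By (10), for every $x>0$,
$$
P\{G_k(\hat d_k)>0\}\le P(\Gamma_k\le x)+P(2M_k>x).
$$
Condition (C2) implies $\varepsilon_n\to0$. Let $n\to\infty$ and then $x\downarrow0$, and sum over $k$.

(c) Given the training sample and $N_{n+1}$, each $\hat d_k$ is a function of $\mathcal S_{n+1,k}$, and the new triple retains its original law. Thus (2) applies. Averaging over $N_{n+1}$ and using (10),
$$
0\le\mathcal L_\lambda(\hat d)-\mathcal L_\lambda(d^*)\le2\sum_k\mathbb P_{\rm new}M_k\le2\sum_k\|M_k\|_*=O_p(\varepsilon_n). \qquad ∎
$$

## Appendix C. Sufficient Conditions

This appendix is not used in the proofs above. It relates (C1)–(C4) to assumptions of the kind made by Hall and Horowitz (2007) and Kong et al. (2016).

### C.1. Smoothing

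Suppose that the following hold on $[0,t_k]$.

- The trajectory is twice continuously differentiable, with $E\|X''\|^2<\infty$.
- The visits of subject $i$ have spacings between $c/m_i$ and $C/m_i$ and come within $C/m_i$ of both endpoints, where $m_i\ge m$ and $n^{5/4}=O(m)$.
- Given the visit times, the errors are centered and uncorrelated, with bounded variance.
- The smoother is local linear with bandwidth $\tau\asymp m^{-1/5}$. Its kernel $\kappa$ is bounded, nonnegative, supported in $[-1,1]$, and bounded away from zero on $[-3s,3s]$ for some $s>0$.

Then the smoothing requirement in (C1) holds, by the following classical calculation (see Tsybakov 2009, Section 1.6).

Fix $t$ and condition on the visit times $U_j$. Put $x_j=(U_j-t)/\tau$, $z_j=(1,x_j)^\top$ and $B=(m_i\tau)^{-1}\sum_j\kappa(x_j)z_jz_j^\top$. For large $n$, the intervals $[0,s]$ and $[2s,3s]$, or their reflections, each contain at least $cm_i\tau$ of the $x_j$. For a pair with one point from each interval, $z_jz_j^\top+z_{j'}z_{j'}^\top$ has determinant at least $s^2$ and trace at most $4$. Summing over disjoint pairs gives $\|B^{-1}\|\le C$.

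The smoothing weights are $(m_i\tau)^{-1}\kappa(x_j)(1,0)B^{-1}z_j$. They reproduce affine functions, each is $O\{(m_i\tau)^{-1}\}$, and $O(m_i\tau)$ of them are nonzero. The noise therefore contributes variance $O\{(m\tau)^{-1}\}$. By Taylor's formula, the bias at $t$ is at most $C\tau\int_{|x-t|\le\tau}|X''(x)|\,dx$. Squaring, applying Cauchy–Schwarz and integrating over $t$ gives
$$
E\|\hat X_i-X_i\|^2\le C\{\tau^4E\|X''\|^2+(m\tau)^{-1}\}=O(m^{-4/5})=O(n^{-1}).
$$

### C.2. Eigenvalues and Truncation

Suppose that, for some $a,\zeta>0$ and each slope $f$,
$$
\nu_l-\nu_{l+1}\ge cl^{-a-1},\qquad \nu_lf_l^2\le Cl^{-\zeta},\qquad L^{2a+2}=o(n),\qquad n=O(L^\zeta).
$$
Summing the gaps gives $\nu_L\ge cL^{-a}$, and (C2) follows. The last two requirements force $\zeta>2a+2$, so $\nu_lf_l^2/g_l^2$ is bounded. Also, $\sum_{l>L}\nu_lf_l^2=O(L^{1-\zeta})=O(L/n)$. Hence (C3) holds.

Under the usual assumption $|f_l|\le Cl^{-b}$, one may always take $\zeta=2b$. In particular, $L^{2a+2}/n\to0$ and $L^{2b-1}/n\to\infty$ suffice. If also $\nu_l\le Cl^{-a}$, one may take $\zeta=a+2b$. This permits $L\asymp n^{1/(a+2b)}$ throughout the range $b>a/2+1$ considered by Hall and Horowitz (2007).

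### C.3. Information

Let $W_L=(1,(\nu_l^{-1/2}\xi_l)_{l\le L},Z)$. Suppose that the smallest eigenvalue of $E\{\pi_L(1-\pi_L)W_LW_L^\top\}$ is bounded away from zero along a sequence $L\to\infty$. Here $\pi_L$ may be either $\rho_k$ or the probability given by model (3) truncated at $L$ components.

In both cases $\pi_L\to\rho_k$ in probability. Dominated convergence gives (C4) whenever the functional component of $h$ is a finite combination of the $\phi_l$. Both sides of (C4) are continuous in $h$ and are unaffected by components in the null space of $\Sigma$. Thus (C4) holds for every $h$.
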